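# Limits to the Expected Error Stability of Empirical Risk Minimization over Donsker Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Caponnetto and Rakhlin showed that, over VC-subgraph classes with a Komlós–Major–Tusnády coupling, the expected errors of almost-minimizers of empirical error approach each other polynomially faster than $n^{-1/2}$. We ask how much faster. Consider uniformly bounded classes with uniform or bracketing entropy $O(\epsilon^{-p})$, $0<p<2$, and tolerance $n^{-1/2-\eta}$ with $0<\eta\le(2-p)/(4+3p)$. We show that the largest difference of expected errors has worst-case order, in probability,

$$n^{-1/2-\gamma_p\eta},\qquad \gamma_p=\min\Big\{\frac12,\ \frac{2-p}{2+p}\Big\},$$

up to a logarithm at $p=2/3$. No convexity, noise or coupling assumption is needed. Complexity thus has no effect on the exponent until $p=2/3$, and the gain vanishes as $p\to2$. The examples that give the lower bound work for all $\eta\le1/2$. We also prove a converse. A countable, uniformly bounded Glivenko–Cantelli class is Donsker if and only if, for both the class and its negative, these differences are $o_P(n^{-1/2})$ under every tolerance $o(n^{-1/2})$ and every sequence of bounded penalties.

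**Keywords:** empirical risk minimization, error stability, lower bounds, metric entropy, Donsker classes

## 1. Introduction

A learning algorithm is *error stable* if a small change of the training set has little effect on the expected error of its output (Kearns and Ron, 1999; Mukherjee et al., 2006). For empirical risk minimization (ERM), it is natural to study the whole set of almost-minimizers, since an exact minimizer for a slightly altered sample almost minimizes the original empirical error. We call the largest difference between the expected errors of two almost-minimizers their *spread*.

At tolerance $o(n^{-1/2})$, uniform convergence over a Donsker class bounds the spread by $O_P(n^{-1/2})$. Caponnetto and Rakhlin (2006) discovered that it is smaller. They first proved that the $L_2$ diameter of the set of almost-minimizers tends to zero. They then considered VC-subgraph classes of dimension $V$ with a Komlós–Major–Tusnády (KMT) coupling of rate $n^{-\alpha}$. At tolerance $o(n^{-1/2-\eta})$, they obtained spread $o_P(n^{-1/2-\kappa})$ for every $\kappa<1/2$ with

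$$\kappa<\frac{\min(\alpha,\eta)}{6(2V+1)}.\tag{1}$$

This paper studies how far that result can be pushed. We show that the best factor in (1) is $1/2$, whatever the dimension, and that the coupling is unnecessary when $\eta\le1/2$. The factor $1/2$ persists for bounded nonparametric classes with entropy $\epsilon^{-p}$ as long as $p\le2/3$. Past that point the best factor is $(2-p)/(2+p)$. Without a coupling, our upper and lower bounds for these classes match when $\eta\le(2-p)/(4+3p)$. Finally, once sample-size-dependent penalties are allowed, spread $o_P(n^{-1/2})$ for a class and its negative characterizes the Donsker property among countable, bounded Glivenko–Cantelli classes.

The closest later work concerns the diameter. For a continuous Gaussian process with any continuous drift, Ota (2026) proved that the $\delta$-near-maximizers have diameter of order at most $\sqrt\delta$, with sharp constants. This refines work of Chatterjee et al. (2013) and Block et al. (2024); see also Belloni et al. (2024). Inserting this diameter into the modulus of continuity of the process gives the factor $(2-p)/4$ in the Gaussian model. Given a coupling, that argument yields the right exponent for VC-subgraph classes, but it falls short of $\gamma_p$ for every $0<p<2$. Another line of work proves concentration or stability of ERM from convexity or curvature (Chatterjee, 2014a; van de Geer and Wainwright, 2017; Kur et al., 2023). We assume neither.

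Our upper bound does not pass through the diameter. On the functions that ERM is likely to select, we approximate the expected error at each scale by a smooth convex function of the *centered* loss. A leave-one-out identity then controls the differences between consecutive approximations. The tools are classical: infimal convolution (Moreau, 1965), the calculus of differences of convex functions (Hartman, 1959), and the free-energy and cavity computations of spin glass theory (Talagrand, 2011). Our main example exploits the small fluctuations of a maximum of independent variables (Chatterjee, 2014b). It is related to the abrupt transitions in learning curves studied by Haussler et al. (1996).

Section 2 fixes notation, and Section 3 states the upper and lower bounds. Section 4 constructs the examples. Section 5 treats VC-subgraph and KMT classes, and Section 6 gives the converse. Section 7 records what remains open. The two longer proofs are in the appendices.

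## 2. Notation and Background Results

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from $P$, with empirical measure $P_n$ and empirical process $\nu_n=\sqrt n(P_n-P)$. Throughout, $\mathcal F$ is a pointwise measurable class of functions with values in $[-1,1]$. Probabilities of exceptional events are outer probabilities where necessary. We write $\langle f,g\rangle$ for the covariance under $P$, $\|\cdot\|$ for the associated seminorm, and $\operatorname{osc}_B r=\sup_Br-\inf_Br$.

A *penalty* is a deterministic bounded map $c:\mathcal F\to\mathbb R$. Put $R(f)=Pf+c(f)$ and $R_n(f)=P_nf+c(f)$. Ordinary ERM is the case $c=0$, which is understood when no penalty is mentioned.

**Definition 1** *The set of $\xi$-almost-minimizers and its spread are*

$$\mathcal M_S^\xi=\Big\{f\in\mathcal F:R_n(f)\le\inf_{\mathcal F}R_n+\xi\Big\},\qquad \operatorname{spr}\mathcal M_S^\xi=\sup_{f,g\in\mathcal M_S^\xi}|R(f)-R(g)|.$$

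*The empty set has spread zero.*

**Definition 2** *Let $A>0$ and $0<p<2$. The class $\mathcal F$ satisfies $\mathrm E(A,p)$ if at least one of the bounds*

$$\sup_Q\log\mathcal N(\epsilon,\mathcal F,L_2(Q))\le A\epsilon^{-p},\qquad \log\mathcal N_{[\,]}(\epsilon,\mathcal F,L_2(P))\le A\epsilon^{-p}$$

*holds for all $0<\epsilon\le1$. Here $Q$ ranges over finitely supported probability measures.*

Such classes are $P$-Donsker, and their $L_2(P)$ entropy is at most $C\epsilon^{-p}$. We need the following local maximal inequality. For bracketing entropy it follows from van der Vaart and Wellner (1996, Lemma 3.4.2), and for uniform entropy from van der Vaart and Wellner (2011, Theorem 2.1).

**Proposition 3** *Under $\mathrm E(A,p)$ there is $C=C(A,p)$ such that, for $0<\epsilon\le1$,*

$$\mathbb E\sup_{\|f-g\|_{L_2(P)}\le\epsilon}|\nu_n(f-g)|\le C\big(\epsilon^{1-p/2}+\epsilon^{-p}n^{-1/2}\big).$$

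## 3. Main Result

Define

$$\gamma_p=\min\Big\{\frac12,\frac{2-p}{2+p}\Big\},\qquad \eta_p=\frac{2-p}{4+3p}.$$

Let $\ell_p(\delta)=\log(1/\delta)$ if $p=2/3$, and $\ell_p(\delta)=1$ otherwise.

**Theorem 4** *Let $\mathcal F$ satisfy $\mathrm E(A,p)$ and let $0<\theta<1$. There is $C=C(A,p,\theta)$ such that, for every penalty and every $\delta$ with $n^{-\eta_p}\le\delta\le1/2$,*

$$\sqrt n\,\operatorname{spr}\mathcal M_S^{\delta/\sqrt n}\le C\,\delta^{\gamma_p}\ell_p(\delta)$$

*with probability at least $1-\theta$.*

The exponent cannot be increased, even without a penalty and for a class and distribution that do not depend on $n$.

**Theorem 5** *Let $0<p<2$, $0<\eta\le1/2$ and $\xi(n)=n^{-1/2-\eta}$. Let $P$ be uniform on $\{-1,1\}^{\mathbb N}$. There is $A=A(p)$ for which the following hold.*

1. *For each $\theta\in(0,1)$ there is $c_0>0$ such that, for every large $n$, some class satisfying $\mathrm E(A,p)$ has $\operatorname{spr}\mathcal M_S^{\xi(n)}\ge c_0n^{-1/2-\gamma_p\eta}$ with probability at least $1-\theta$.*
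2. *For each $\kappa>\gamma_p\eta$ there is a single class satisfying $\mathrm E(A,p)$ for which $n^{1/2+\kappa}\operatorname{spr}\mathcal M_S^{\xi(n)}\to\infty$ in probability along a subsequence.*

Theorem 5 is proved in Section 4. Theorem 4 rests on a multiscale inequality, proved in Appendix A. For $j\ge0$ set

$$\epsilon_j=2^{-j},\qquad H_j=\epsilon_j^{-p},\qquad \omega_j=\epsilon_j\sqrt{H_j}.$$

These are a radius, the entropy at that radius, and the size of the corresponding increments of $\nu_n$.

**Lemma 6** *In the setting of Theorem 4, let $I$ be the least integer with $\omega_I\le\delta$, and let $\beta=\delta^{-(2+p)/(2-p)}$. For each $0\le J\le I$, with probability at least $1-\theta$,*

$$\sqrt n\,\operatorname{spr}\mathcal M_S^{\delta/\sqrt n}\le C\omega_J+C\sum_{j=0}^J\sqrt{\delta H_j\big(\omega_j+\beta^2/n\big)},$$

*where $C=C(A,p,\theta)$.*

**Proof** [Theorem 4] Let $J$ be the least integer with $\omega_J\le\delta^{\gamma_p}$. Then $J\le I$ and

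$$H_J\le4\delta^{-2p\gamma_p/(2-p)}\le4\delta^{-p/(2-p)}.$$

Since $\delta\ge n^{-\eta_p}$, the terms involving $\beta$ contribute at most

$$C\beta\sqrt{\delta H_J/n}\le C\sqrt\delta\;\delta^{-\frac{4+3p}{2(2-p)}}n^{-1/2}\le C\sqrt\delta.$$

For the remaining sum, note that $H_j\omega_j=2^{j(3p-2)/2}$. If $p<2/3$, the sum is at most $C\sqrt\delta$. If $p=2/3$, it is at most $C\sqrt\delta\log(1/\delta)$. If $p>2/3$, then $\delta H_J\le4\delta^{\gamma_p}$, and the sum is at most $C\sqrt{\delta H_J\omega_J}\le C\delta^{\gamma_p}$. ∎

The coarsest scale dominates when $p<2/3$, and the finest when $p>2/3$. Each regime has its own extremal example.

## 4. Lower Bounds for almost-ERM

In this section $z=(z_1,z_2,\dots)$ is uniform on $\{-1,1\}^{\mathbb N}$. The first example is a curve along which the expected error is very flat.

**Lemma 7** *Let $q\ge2$ be even, let $0<a\le1$, and let $\mathcal F_{a,q}$ consist of the functions*

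$$f_x(z)=ax^q/q-xz_1,\qquad |x|\le1/2.$$

*Write $\bar z=P_nz_1$ and $W=(|\bar z|^q/a)^{1/(q-1)}$. If $|\bar z|\le a2^{1-q}$, then*

$$\operatorname{spr}\mathcal M_S^\xi\ge q^{-1}\min\big\{W,\sqrt{\xi W/q}\big\}.$$

**Proof** Assume $W>0$. The empirical minimizer $\hat x$ solves $a\hat x^{q-1}=\bar z$, so $a\hat x^q=\hat x\bar z=W$. For $0\le u\le1$,

$$P_n(f_{(1-u)\hat x}-f_{\hat x})=W\Big(\frac{(1-u)^q-1}{q}+u\Big)\le qWu^2,$$

$$P(f_{\hat x}-f_{(1-u)\hat x})=W\,\frac{1-(1-u)^q}{q}\ge\frac{Wu}{q}.$$

Take $u=\min\{1,\sqrt{\xi/(qW)}\}$. ∎

In the second example, one function competes with many slightly worse ones. Their best empirical error is so concentrated that we can arrange a near tie with high probability.

**Lemma 8** *Fix $0<p<2$, $0<\eta\le1/2$ and $L\ge1$. Put $\xi=n^{-1/2-\eta}$, $\epsilon=(n^{-\eta}/(4L))^{2/(2+p)}$, $H=\epsilon^{-p}$ and $N=\lfloor e^H\rfloor$. For all large $n$ there is a number $\rho$ with*

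$$\frac{\epsilon^{1-p/2}}{2\sqrt n}\le\rho\le\epsilon$$

*such that the functions $f_i(z)=\rho-\epsilon z_i$ satisfy*

$$\Pr\Big(-\xi/2\le\min_{i\le N}P_nf_i\le0\Big)\ge1-e^{-L}-Le^{1-L}.$$

**Proof** Let $B_i$ count the sample points with $z_i=1$. These counts are independent $\mathrm{Bin}(n,1/2)$ variables. Put $G(l)=\Pr(B_1\ge l)$, let $k$ be the largest integer with $NG(k)\ge L$, and set $x=k-n/2$.

We have $H=o(n)$ and $H/\log n\to\infty$. For large $n$, choose $y\in[\sqrt{nH}/4,\sqrt{nH}/3]$ with $n/2+y$ an integer. The entropy bound for binomial coefficients gives

$$\Pr(B_1=n/2+y)\ge\frac{e^{-4y^2/n}}{n+1}\ge\frac{e^{-4H/9}}{n+1}\ge\frac LN.$$

Hence $\sqrt{nH}/4\le x\le n/2$. Thus $\rho=2\epsilon x/n$ has the required size, and $P_nf_i=2\epsilon(k-B_i)/n$.

The ratios $(n-l)/(l+1)$ of consecutive binomial probabilities decrease in $l$. So, for $l\ge k$,

$$G(l+1)\le\frac{n/2-x}{n/2+x}\,G(l)\le e^{-4x/n}G(l)\le e^{-\sqrt{H/n}}G(l).$$

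Let $m=L\sqrt{n/H}$. Since $NG(k+1)<L\le NG(k)$,

$$\Pr\big(\max_iB_i>k+m\big)\le NG(k+1+\lfloor m\rfloor)\le Le^{1-L},\qquad \Pr\big(\max_iB_i<k\big)\le e^{-L}.$$

Finally, $2\epsilon m/n=2L\epsilon^{1+p/2}/\sqrt n=\xi/2$. ∎

**Proof** [Theorem 5] *Case $p\le2/3$.* The map $x\mapsto f_x$ is 2-Lipschitz in the supremum norm, so every $\mathcal F_{a,q}$ satisfies $\mathrm E(A,p)$ with $A=A(p)$.

For part 1, take $q=2$ and $a=L/\sqrt n$. If $L=L(\theta)$ is large, then $1/L\le\sqrt n|\bar z|\le L/2$ with probability at least $1-\theta$ for large $n$. On this event $W\ge L^{-3}n^{-1/2}$, and Lemma 7 gives the claim.

For part 2, take $a=1$. Then $W$ has exact order $n^{-1/2-1/(2(q-1))}$ in probability. For large $q$, Lemma 7 bounds the spread below by a quantity of order

$$n^{-1/2-\eta/2-1/(4(q-1))}.\tag{2}$$

Choose $q$ so that $\eta/2+1/(4(q-1))<\kappa$. In this case divergence holds along the whole sequence.

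*Case $p>2/3$.* For part 1, use the class $\{0,f_1,\dots,f_N\}$ of Lemma 8, with $L=L(\theta)$ large. Its members are bounded by $2\epsilon$. Its supremum-norm entropy at radius $u$ is therefore zero for $u\ge2\epsilon$, and at most $2H\le8u^{-p}$ otherwise. On the event of Lemma 8, both $0$ and the empirically best $f_i$ are almost-minimizers. Their expected errors differ by

$$\rho\ge(8L)^{-1}n^{-1/2-\gamma_p\eta}.$$

For part 2, take the union of these classes over $L=1,2,\dots$, built at sample sizes $n_L$ and with amplitudes $\epsilon^{(L)}$. Choose increasing $n_L\ge e^L$ recursively, so large that Lemma 8 applies and:

- with probability at least $1-1/L$, all nonzero functions from earlier classes have positive empirical error at sample size $n_L$;
- $\epsilon^{(L)}\le\epsilon^{(L-1)}/2$ and $2\epsilon^{(L)}\le\xi(n_{L-1})/2$.

The first requirement can be met because those functions are finite in number and have positive means. The second bounds the entropy of the union by a geometric sum, which is at most $A(p)u^{-p}$.

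At sample size $n_L$, every function from a later class has empirical error at least $-\xi(n_L)/2$. With probability tending to one, $0$ and the best nonzero function of the $L$th class therefore remain almost-minimizers. The spread is then at least $n_L^{-1/2-\gamma_p\eta}/(8\log n_L)$. ∎

## 5. Rates for VC-Subgraph and KMT Classes

A bounded VC-subgraph class satisfies $\mathrm E(A,p)$ for every $p$, with $A$ depending only on $p$ and the dimension. Since $\eta_p\to1/2$ as $p\to0$, Theorem 4 gives the following.

**Corollary 9** *Let $\mathcal F$ be a uniformly bounded VC-subgraph class, and let $\xi(n)=O(n^{-1/2-\eta})$ with $0<\eta<1/2$. Then, uniformly in $P$,*

$$\operatorname{spr}\mathcal M_S^{\xi(n)}=O_P(n^{-1/2-\eta/2}).$$

In particular, at tolerance $1/n$ the spread is $o_P(n^{-s})$ for every $s<3/4$. By (2), this statement fails for every $s>3/4$.

Because Theorem 4 allows any penalty, it passes to the Gaussian limit, where the lower restriction on $\delta$ disappears.

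**Corollary 10** *Let $\mathcal F$ satisfy $\mathrm E(A,p)$, let $\nu$ be its tight $P$-Brownian bridge, and let $r:\mathcal F\to\mathbb R$ be bounded. For $0<\delta\le1/2$, with probability at least $1-\theta$, the oscillation of $r$ on $\{r+\nu<\inf(r+\nu)+\delta\}$ is at most $C(A,p,\theta)\,\delta^{\gamma_p}\ell_p(\delta)$.*

**Proof** Let $O$ be the set of $x\in\ell^\infty(\mathcal F)$ for which $\{r+x<\inf(r+x)+\delta\}$ contains functions $f,g$ with $r(f)-r(g)>C\delta^{\gamma_p}\ell_p(\delta)$. This set is open. Theorem 4 with $c(f)=r(f)/\sqrt n-Pf$ gives $\Pr(\nu_n\in O)\le\theta$ for large $n$. The portmanteau theorem gives $\Pr(\nu\in O)\le\theta$. ∎

Following Koltchinskii (1994), write $\mathcal F\in KMT(P;n^{-\alpha})$ if each $\nu_n$ can be coupled with a Brownian bridge $\nu^{(n)}$ so that, for fixed positive constants $K_1,K_2,K_3$ and all $x>0$,

$$\Pr\Big(\sup_{\mathcal F}|\nu_n-\nu^{(n)}|\ge n^{-\alpha}(x+K_1\log n)\Big)\le K_2e^{-K_3x}.$$

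**Corollary 11** *Let $\mathcal F\in KMT(P;n^{-\alpha})$ satisfy $\mathrm E(A,p)$, and let $\xi(n)=O(n^{-1/2-\eta})$, where $\alpha,\eta>0$. Then $n^{1/2+\kappa}\operatorname{spr}\mathcal M_S^{\xi(n)}\to0$ in probability for every $\kappa<\gamma_p\min(\alpha,\eta)$.*

**Proof** Take $r(f)=\sqrt nPf$ and $\delta=n^{-s}$, with $0<s<\min(\alpha,\eta)$ and $\gamma_ps>\kappa$. With probability tending to one, $\mathcal M_S^{\xi(n)}$ is contained in $\{r+\nu^{(n)}<\inf(r+\nu^{(n)})+\delta\}$. Apply Corollary 10. ∎

For bounded VC-subgraph classes, this replaces the factor $1/(6(2V+1))$ in (1) by $1/2$. No larger factor is possible, by (2). Indeed, $\mathcal F_{1,q}$ lies in a two-dimensional vector space, so it is VC-subgraph. Its empirical process is a multiple of one centered binomial count, so it belongs to $KMT(P;n^{-1/2})$ by Komlós et al. (1975).

## 6. Necessity of the Donsker Property

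The exponent $\gamma_p$ vanishes at $p=2$, where the entropy integral ceases to converge. There is a corresponding statement that does not involve entropy.

**Definition 12** *A class is $\sqrt n$-error stable under penalization if $\sqrt n\,\operatorname{spr}\mathcal M_S^{\xi(n)}\to0$ in probability for every $\xi(n)=o(n^{-1/2})$ and every sequence of penalties $c_n$, where $c_n$ is used at sample size $n$.*

**Theorem 13** *Let $\mathcal F$ be a countable, uniformly bounded $P$-Glivenko–Cantelli class. Then $\mathcal F$ is $P$-Donsker if and only if both $\mathcal F$ and $-\mathcal F$ are $\sqrt n$-error stable under penalization.*

Both signs enter because minimization probes the downward deviations of $\nu_n$. The proof, in Appendix B, finds a near tie like that of Lemma 8 whenever the Donsker property fails.

## 7. Conclusions

For bounded classes with entropy $\epsilon^{-p}$ and tolerance $n^{-1/2-\eta}$, $0<\eta\le\eta_p$, the worst-case spread has exponent exactly $1/2+\gamma_p\eta$. A flat one-parameter family is extremal up to $p=2/3$, and a large family of independent competitors is extremal beyond it.

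We have not determined the exponent for all tolerances. For $\eta_p<\eta\le1/2$ and without a coupling, our results place it between $1/2+\gamma_p\eta_p$ and $1/2+\gamma_p\eta$. We expect the latter value. The restriction comes from the discretization in Appendix A and the term $\beta^2/n$ in Lemma 6. The correct power of the logarithm at $p=2/3$ is also open.

## Appendix A.

This appendix proves Lemma 6. All constants depend only on $A,p,\theta$. Put $\lambda_j=\sqrt{H_j}/\epsilon_j=H_j/\omega_j$. The definition of $I$ and the assumption $\delta\ge n^{-\eta_p}$ give

$$\delta/2<\omega_I\le\delta,\qquad \beta\le\sqrt n,\qquad H_I\le4\beta\delta,\qquad \lambda_I\le4\beta.\tag{3}$$

In particular, $H_j/\sqrt n\le4\omega_j$ for all $j\le I$.

**Reduction to a finite class.** Choose an $\epsilon_I$-net of $\mathcal F$ in $L_2(P)$ consisting of at most $e^{CH_I}$ members of $\mathcal F$. Let $\pi f$ be the *centered* version of a net point closest to $f$, and let $T=\pi(\mathcal F)$, identifying functions that agree almost everywhere. The span of $T$ is a Euclidean space under $\langle\cdot,\cdot\rangle$. Every $t\in T$ satisfies $|t|\le2$ and $\|t\|\le1$.

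For $j\le I$, fix a map $\pi_j:T\to T$ with at most $e^{CH_j}$ values and $\|t-\pi_jt\|\le\epsilon_j$. Take $\pi_I$ to be the identity. Define

$$r(t)=\sqrt n\inf_{\pi f=t}R(f),\qquad X(t)=r(t)+\nu_n(t),\qquad \Phi=\min_TX.$$

By Proposition 3 and (3), the variable $D=\sup_f|\nu_n(f-\pi f)|$ has mean at most $C\delta$. Every $f\in\mathcal M_S^{\delta/\sqrt n}$ satisfies

$$\big[X(\pi f)-\Phi\big]+\big[\sqrt nR(f)-r(\pi f)\big]\le\delta+2D,$$

and both brackets are nonnegative. Choose $\delta'=C\delta$ so that $\Pr(\delta+2D>\delta')\le\theta/3$, and set

$$\mathcal M'=\{t\in T:X(t)\le\Phi+\delta'\}.$$

With probability at least $1-\theta/3$,

$$\sqrt n\,\operatorname{spr}\mathcal M_S^{\delta/\sqrt n}\le\operatorname{osc}_{\mathcal M'}r+\delta'.\tag{4}$$

We will use a conditional form of Bernstein's maximal inequality. Let $\mathcal G$ be a finite set of centered functions with $|g|\le4$ and $\|g\|\le\sigma$. For an event $E$ of positive probability, put $L=\log(2|\mathcal G|/\Pr(E))$. Then

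$$\mathbb E\Big[\max_{\mathcal G}|\nu_n(g)|\ \Big|\ E\Big]\le2\sigma\sqrt L+4L/\sqrt n.\tag{5}$$

To see this, note that $\mathbb Ee^{\pm s\nu_n(g)}\le e^{s^2\sigma^2}$ for $0<s\le\sqrt n/4$. Jensen's inequality bounds the left side of (5) by $L/s+s\sigma^2$. Take $s=\min\{\sqrt L/\sigma,\sqrt n/4\}$.

**Lemma 14** *Let $(U_t)_{t\in T}$ be centered functions with $|U_t|\le2$ and $\|U_t-U_{t'}\|\le\|t-t'\|$. Let $j\le I$ and $K\ge1$. If $\Pr(E)\ge e^{-KH_j}$, then*

$$\mathbb E\Big[\max_t|\nu_n(U_t-U_{\pi_jt})|\ \Big|\ E\Big]\le CK\omega_j.$$

*If $\|U_t\|\le\epsilon_j$ for all $t$, then also $\mathbb E\max_t|\nu_n(U_t)|\le C\omega_j$.*

**Proof** Write $U_t-U_{\pi_jt}=\sum_{k=j+1}^I(U_{\pi_kt}-U_{\pi_{k-1}t})$. Apply (5) to the $k$th increments, with $\sigma=3\epsilon_k$ and $L\le CKH_k$. They contribute at most $CK\omega_k$, and these bounds form a geometric series. For the second claim, take $E$ to be the whole space and also apply (5) to $\{U_{\pi_jt}:t\in T\}$. ∎

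The next lemma approximates $r$ by smooth convex functions. Its source is that $r(t)\ge\Phi-\nu_n(t)$ for every sample, so each sample provides an affine minorant of $r$.

**Lemma 15** *There are a deterministic set $T_*\subseteq T$ with $\Pr(\mathcal M'\subseteq T_*)\ge1-\theta/3$ and deterministic, differentiable convex functions $h_0,\dots,h_I$ on the span of $T$ such that:*

1. *$|h_j-r|\le C\omega_j$ on $T_*$;*
2. *$\|\nabla h_j\|\le C\sqrt{H_j}$ everywhere, and $\nabla h_j$ is $C\lambda_j$-Lipschitz;*
3. *for $t\in T$, the function $\nabla h_j(t)$ is bounded in absolute value by $C\lambda_j$.*

**Proof** Let $E_j(t)$ be the event that $\mathcal M'$ contains some $t'$ with $\pi_jt'=\pi_jt$ and $r(t')\ge r(t)$. Call $t$ *rare at level $j$* if $\Pr(E_j(t))<e^{-KH_j}$. Let $T_*$ consist of the points that are rare at no level $j\le I$.

In each fiber of $\pi_j$ that has rare points at level $j$, choose one, say $t$, with the least value of $r$. If $\mathcal M'$ contains any rare point of that fiber, then $E_j(t)$ occurs. Hence

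$$\Pr(\mathcal M'\not\subseteq T_*)\le\sum_{j\ge0}e^{(C-K)H_j}\le\theta/3$$

for a large enough constant $K$, which we now fix.

For a probability vector $m$ on $T$, write $\bar m=\sum_tm(t)t$ and $m(r)=\sum_tm(t)r(t)$. With $B=2\sqrt{K+1}$, define

$$h_j(u)=\min_m\Big\{m(r)+B\sqrt{H_j}\,\sqrt{\epsilon_j^2+\|u-\bar m\|^2}\Big\}.$$

The expression in braces is jointly convex in $(u,m)$, so $h_j$ is convex. The Hessian of this expression in $u$ is at most $B\lambda_j$ times the identity. If $m$ attains the minimum at $u$, it follows that

$$h_j(u+v)\le h_j(u)+\langle V,v\rangle+\tfrac12B\lambda_j\|v\|^2,\qquad V=\frac{B\sqrt{H_j}\,(u-\bar m)}{\sqrt{\epsilon_j^2+\|u-\bar m\|^2}}.$$

By convexity, $h_j$ is differentiable at $u$ with gradient $V$. The same inequality shows that the gradient is $B\lambda_j$-Lipschitz (Nesterov, 2004, Theorem 2.1.5). Claims 2 and 3 follow, since $|t-\bar m|\le4$ for $t\in T$.

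Taking $m$ to be the point mass at $t$ gives $h_j(t)\le r(t)+B\omega_j$. For the reverse bound, fix $t\in T_*$ and any $m$. Let $Y=\max_{s\in T}|\nu_n(s-\pi_js)|$. We always have $m(r)+\nu_n(\bar m)\ge\Phi$, while on $E_j(t)$ we have $X(t)\le\Phi+\delta'+2Y$. So, on that event,

$$r(t)-m(r)\le\delta'+2Y+\nu_n(\bar m-t).$$

The left side is deterministic. Take conditional expectations given $E_j(t)$, using Lemma 14 for $Y$ and (5) for the single function $\bar m-t$. Since $\delta'\le C\omega_j$, we obtain

$$r(t)-m(r)\le C\omega_j+B\sqrt{H_j}\,\|t-\bar m\|.$$

As $m$ was arbitrary, $h_j(t)\ge r(t)-C\omega_j$. ∎

Let $h_{-1}$ be the constant $h_0(0)$. By Lemma 15 there is a constant $a$ such that $|h_j-h_{j-1}|\le a\omega_j$ on $T_*$ for $0\le j\le I$. For $j=0$ this uses the gradient bound and $\|t\|\le1$. Let $\chi_j$ be $h_j-h_{j-1}$ truncated to the interval $[-a\omega_j,a\omega_j]$. When $\mathcal M'\subseteq T_*$, telescoping gives

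$$\operatorname{osc}_{\mathcal M'}r\le C\omega_J+\sum_{j=0}^J\operatorname{osc}_{\mathcal M'}\chi_j.\tag{6}$$

Although $\chi_j$ is not convex, its increments are controlled by the gradient of a convex function.

**Lemma 16** *For each $j\le I$ there are centered functions $(U_t)_{t\in T}$ with $|U_t|\le2$, $\|U_t\|\le\epsilon_j$ and $\|U_t-U_{t'}\|\le\|t-t'\|$, such that $d(t,t')=\langle U_t-U_{t'},t-t'\rangle$ satisfies*

$$\|U_t-U_{t'}\|^2\le d(t,t'),\qquad \big(\chi_j(t)-\chi_j(t')\big)^2\le CH_j\,d(t,t').$$

**Proof** We use a standard fact (Nesterov, 2004, Theorem 2.1.5): a convex function $g$ with 1-Lipschitz gradient satisfies

$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac12\|\nabla g(y)-\nabla g(x)\|^2.\tag{7}$$

Let $\phi:\mathbb R\to\mathbb R$ have derivative equal to truncation to $[-a\omega_j,a\omega_j]$. Set

$$\psi=\phi(h_j-h_{j-1})+a\omega_j(h_j+h_{j-1}),$$

so that

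$$\nabla\psi=(a\omega_j+\chi_j)\nabla h_j+(a\omega_j-\chi_j)\nabla h_{j-1}.$$

Both coefficients are nonnegative. Applying (7) to $\phi$, and then the convexity of $h_j$ and $h_{j-1}$, gives

$$\psi(v)\ge\psi(u)+\langle\nabla\psi(u),v-u\rangle+\tfrac12\big(\chi_j(v)-\chi_j(u)\big)^2.\tag{8}$$

In particular, $\psi$ is convex.

By Lemma 15, $\chi_j$ is $C\sqrt{H_j}$-Lipschitz. Hence $\nabla\psi$ has Lipschitz constant at most $C(\omega_j\lambda_j+H_j)\le CH_j$. Its norm is at most $C\omega_j\sqrt{H_j}=C\epsilon_jH_j$. At points of $T$, its supremum norm is at most $C\omega_j\lambda_j=CH_j$.

Take $U_t=\nabla\psi(t)/\Lambda$, where $\Lambda$ is a sufficiently large constant times $H_j$. The two inequalities follow from (7) for $\psi/\Lambda$ and from (8), by adding each to its version with the arguments exchanged. ∎

**Lemma 17** *For any deterministic $\rho:T\to\mathbb R$, let $\mu$ be the random probability measure on $T$ with $\mu(t)\propto\exp\{-\beta(\rho(t)+\nu_n(t))\}$. Then, for $j\le I$,*

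$$\beta\,\mathbb E\operatorname{Var}_\mu(\chi_j)\le CH_j\big(\omega_j+\beta^2/n\big).$$

**Proof** Put $b=\beta/\sqrt n\le1$. Let $\mu^-(t)\propto\exp\{-\beta\rho(t)-b\sum_{i<n}t(Z_i)\}$. This measure is independent of $Z_n$, and

$$\mu(t)=\mu^-(t)\,\frac{e^{-bt(Z_n)}}{N(Z_n)},\qquad N(z)=\sum_s\mu^-(s)e^{-bs(z)}.$$

For a function $F$ of two points of $T$, abbreviate

$$[F]=\beta\,\mathbb E\sum_{t,t'}\mu^-(t)\mu^-(t')F(t,t').$$

Let $(U_t)$ be any deterministic family of bounded centered functions. The sample points are exchangeable, and $\mathbb E\sum_t\mu^-(t)U_t(Z_n)=0$. Therefore

$$\begin{aligned}
-\mathbb E\sum_t\mu(t)\nu_n(U_t)
&=-\sqrt n\,\mathbb E\sum_t\big(\mu(t)-\mu^-(t)\big)U_t(Z_n)\\
&=\frac{\sqrt n}{2}\,\mathbb E\sum_{t,t'}\mu^-(t)\mu^-(t')\,P\Big((U_t-U_{t'})\frac{e^{-bt'}-e^{-bt}}{N}\Big).
\end{aligned}$$

By the mean value theorem, $(e^{-bt'}-e^{-bt})/N=b(t-t')w_{t,t'}$, where $e^{-4b}\le w_{t,t'}(z)\le e^{4b}$. We conclude that

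$$\Big[P\big((U_t-U_{t'})(t-t')w_{t,t'}\big)\Big]\le2\,\mathbb E\max_t|\nu_n(U_t)|.\tag{9}$$

First take $U_t=t$. Since $w_{t,t'}\ge e^{-4}$, inequality (9) and Lemma 14 with $j=0$ give $\big[\|t-t'\|^2\big]\le C$.

Next take the family of Lemma 16. Since $|w_{t,t'}-1|\le e^4b$, the Cauchy–Schwarz inequality gives

$$P\big((U_t-U_{t'})(t-t')w_{t,t'}\big)\ge d-e^4b\sqrt d\,\|t-t'\|\ge\tfrac12d-\tfrac12e^8b^2\|t-t'\|^2,$$

where $d=d(t,t')$. By (9) and Lemma 14, $[d]\le C(\omega_j+b^2)$. Finally, $\mu\le e^4\mu^-$, so

$$\beta\,\mathbb E\operatorname{Var}_\mu(\chi_j)\le\tfrac12e^8\big[(\chi_j(t)-\chi_j(t'))^2\big]\le CH_j[d].$$

This proves the lemma. ∎

**Proof** [Lemma 6] Fix $j\le J$ and let $Q_j$ be the bound in Lemma 17. Define

$$\Psi(s)=\beta^{-1}\log\sum_{t\in T}\exp\{-\beta X(t)+\beta s\chi_j(t)\}.$$

Lemma 17 with $\rho=r-s\chi_j$ shows that $\mathbb E\Psi''(s)\le Q_j$ for all $s$. Hence

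$$\mathbb E\big(\Psi(s)+\Psi(-s)-2\Psi(0)\big)\le Q_js^2.$$

For $s>0$, keeping one term of each sum gives

$$\Psi(s)+\Psi(-s)\ge-2\Phi-2\delta'+s\operatorname{osc}_{\mathcal M'}\chi_j.$$

By (3), we also have $\Psi(0)\le-\Phi+\beta^{-1}\log|T|\le-\Phi+C\delta$. Thus

$$\mathbb E\operatorname{osc}_{\mathcal M'}\chi_j\le\inf_{s>0}\big(C\delta/s+Q_js\big)\le C\sqrt{\delta Q_j}.$$

By Markov's inequality, the sum in (6) is at most $C\sum_{j\le J}\sqrt{\delta Q_j}$ with probability at least $1-\theta/3$. Combining this with (4), (6) and Lemma 15 completes the proof. ∎

## Appendix B.

This appendix proves Theorem 13. The Efron–Stein, contraction, Sudakov and Bousquet inequalities used below can be found in Boucheron et al. (2013).

**Donsker implies stability.** Let $\nu_n'$ and $\nu'$ be almost sure representations of the empirical process and its limit. Caponnetto and Rakhlin (2006, Section 3) prove that, for $u>0$, $\epsilon=\min(u^3/128,u/4)$ and $\delta\ge\xi\sqrt n>0$,

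$$\Pr\big(\operatorname{diam}\mathcal M_S^\xi>u\big)\le\mathcal N(\epsilon,\mathcal F,\|\cdot\|)^2\Big(\frac{128\delta}{u^3}+\Pr\big(\sup_{\mathcal F}|\nu_n'-\nu'|\ge\delta/2\big)\Big),$$

where the diameter is taken in $\|\cdot\|$. The right side is unchanged when each $f$ is replaced by $f+c(f)$. Letting $n\to\infty$ and then $\delta\to0$ shows that the diameter tends to zero in probability under any sequence of penalties. Since

$$\sqrt n\,\operatorname{spr}\mathcal M_S^\xi\le\sqrt n\,\xi+\sup_{f,g\in\mathcal M_S^\xi}|\nu_n(f-g)|,$$

asymptotic equicontinuity gives stability. The same argument applies to $-\mathcal F$.

**Stability implies Donsker.** Write $\bar f=f-Pf$. The Glivenko–Cantelli property, symmetrization and contraction give

$$\Delta_n:=\mathbb E\sup_{f,g}\big|(P_n-P)(\bar f-\bar g)^2\big|\to0.$$

For any $\epsilon>0$, some sample therefore makes this supremum at most $\epsilon^2$. The restrictions of the functions $\bar f$ to that sample form a bounded subset of $\mathbb R^n$, so they have a finite $\epsilon$-net in $L_2(P_n)$. This is a $2\epsilon$-net in $\|\cdot\|$. Hence $\mathcal F$ is totally bounded.

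Let $\mathcal B(f,\epsilon)=\{g\in\mathcal F:\|f-g\|\le\epsilon\}$ and $Y_n(f,\epsilon)=\sup_{g\in\mathcal B(f,\epsilon)}\nu_n(f-g)$. The Efron–Stein inequality gives

$$\operatorname{Var}Y_n(f,\epsilon)\le4\,\mathbb E\sup_{g\in\mathcal B(f,\epsilon)}P_n(\bar f-\bar g)^2\le4(\epsilon^2+\Delta_n).\tag{10}$$

We claim that

$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sup_f\ \mathbb EY_n(f,\epsilon)=0.\tag{11}$$

Suppose not. Then there are $a>0$, increasing sample sizes $n_k$, radii $u_k\to0$ and functions $f_k$ with $y_k:=\mathbb EY_{n_k}(f_k,u_k)\ge a$. At sample size $n_k$, choose the penalty so that $R(f_k)=0$, $R=y_k/\sqrt{n_k}$ on the rest of $\mathcal B(f_k,u_k)$, and $R=5$ elsewhere. Functions outside the ball have larger penalized empirical error than $f_k$. For the other members $g$ of the ball,

$$\sqrt{n_k}\,\big(R_{n_k}(g)-R_{n_k}(f_k)\big)=y_k-\nu_{n_k}(f_k-g).$$

By (10), there are $\delta_k\to0$ such that $|Y_{n_k}(f_k,u_k)-y_k|<\delta_k$ with probability tending to one. Once $\delta_k<a$, the supremum is positive on this event, so it is unaffected by removing $g=f_k$. The infimum of the last display over $g\ne f_k$ then lies in $(-\delta_k,\delta_k)$. Thus $f_k$ and another member of the ball are both almost-minimizers at tolerance $2\delta_k/\sqrt{n_k}$. The spread is at least $a/\sqrt{n_k}$, which contradicts stability. This proves (11).

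Fix $a>0$. Applying (11) to $\mathcal F$ and $-\mathcal F$, choose $u>0$ with

$$\limsup_n\ \sup_f\ \mathbb E\sup_{g\in\mathcal B(f,u)}|\nu_n(f-g)|\le a.$$

By the finite-dimensional central limit theorem, Fatou's lemma and Sudakov's inequality, every $\epsilon$-separated subset of a ball $\mathcal B(f,u)$ has log-cardinality at most $Ca^2/\epsilon^2$. Here and below $C$ is universal. Finitely many such balls cover $\mathcal F$. For all sufficiently small $\epsilon\le u$, there is therefore an $\epsilon/2$-net $f_1,\dots,f_N$ in $\mathcal F$ with $\epsilon\sqrt{\log(2N)}\le Ca$.

Put $W_i=\sup_{g\in\mathcal B(f_i,\epsilon)}|\nu_n(f_i-g)|$. Bousquet's inequality gives, for $x>0$,

$$\Pr\big(W_i>2\mathbb EW_i+\epsilon\sqrt{2x}+Cx/\sqrt n\big)\le e^{-x}.$$

A union bound and integration yield $\limsup_n\mathbb E\max_iW_i\le Ca$. Any two functions at distance at most $\epsilon/2$ lie in a common ball $\mathcal B(f_i,\epsilon)$, so

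$$\limsup_n\ \mathbb E\sup_{\|f-g\|\le\epsilon/2}|\nu_n(f-g)|\le Ca.$$

Since $a$ was arbitrary, $\nu_n$ is asymptotically equicontinuous. Together with total boundedness, this is the Donsker property (van der Vaart and Wellner, 1996, Section 2.1.2). ∎

## References

A. Belloni, E. X. Fang, and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.

A. Block, M. Bun, R. Desai, A. Shetty, and Z. S. Wu. Oracle-efficient differentially private learning with public data. In *Advances in Neural Information Processing Systems*, 2024.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7:2565–2583, 2006.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42:2340–2381, 2014a.

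S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014b.

S. Chatterjee, A. Dembo, and J. Ding. On level sets of Gaussian fields. arXiv preprint, 2013.

P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9:707–713, 1959.

D. Haussler, M. Kearns, H. S. Seung, and N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, 25:195–236, 1996.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453, 1999.

V. I. Koltchinskii. Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. *Journal of Theoretical Probability*, 7:73–118, 1994.

J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32:111–131, 1975.

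G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25:161–193, 2006.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

S. van de Geer and M. J. Wainwright. On concentration for (regularized) empirical risk minimization. *Sankhyā A*, 79:159–200, 2017.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

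A. W. van der Vaart and J. A. Wellner. A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, 5:192–203, 2011.
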